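# UNIQUE GEODESICS IN LOW DIMENSION: EMBEDDING EVERY GRAPH IN A RIEMANNIAN MANIFOLD WITH A GLOBAL LOGARITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distances on a learned Riemannian manifold are computed through its logarithmic map. This map is a true inverse of the exponential map only when geodesics are unique. We prove that every $n$-point metric space embeds with distortion $1+\varepsilon$ in a complete Riemannian manifold of dimension $n^{o(1)}$ on which every exponential map is a diffeomorphism. For graphs of polylogarithmic diameter, including expanders, the dimension is polylogarithmic. By comparison, normed spaces need dimension $\Omega(n)$, and Hadamard manifolds need unbounded distortion in every dimension. We also show that no fixed dimension suffices. The main tool is a new family of solutions to Hilbert's fourth problem that store arbitrary distances in few dimensions.

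## 1 INTRODUCTION

Embedding a graph in a Riemannian manifold replaces combinatorial distances by smooth ones. Deep Riemannian Manifolds (Anonymous, cited below as DRM) learn the metric together with the embedding. DRM's Theorem 4.2 shows that metrics on $\mathbb R^3$ represent every graph with distortion arbitrarily close to one.

That theorem concerns shortest paths, but the algorithm works with geodesics. It solves a boundary value problem for the geodesic equation, reports the length of the solution, and obtains gradients by inverting the derivative of the exponential map. If there are several geodesics, the reported length may be wrong. At conjugate points the inverse does not exist. DRM's Section 6 notes the difficulty of verifying minimality. Nonpositive curvature removes both problems, but it cannot represent all graphs.

We show that universality, unique geodesics and low dimension can be achieved together. We first construct Finsler metrics in polylogarithmic dimension whose geodesics are straight lines and which reproduce a prescribed norm on sparse vectors. We then make such metrics Riemannian without creating conjugate points. Finally, we give every finite metric space sparse coordinates at each scale. A topological argument shows that the dimension must grow with the graph. In particular, DRM's three-dimensional theorem fails if the logarithm must be globally defined.

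## 2 MANIFOLDS WITH A GLOBAL LOGARITHM

This section defines the target manifolds, states the main results, and compares them with what is known for other targets.

### 2.1 SETTING

A complete smooth metric $g$ on $\mathbb R^N$ has a *global logarithm* if $\exp_x$ is a diffeomorphism for every $x$. Equivalently, $g$ has no conjugate points. Each geodesic boundary value problem then has exactly one solution, that solution is shortest, and $D_v\exp_x$ is invertible.

The compact analogue is a *simple* manifold. This is a compact connected Riemannian manifold with smooth strictly convex boundary and no conjugate points, in which every geodesic reaches the boundary. It is diffeomorphic to a ball, and any two of its points are joined by a unique geodesic, which is shortest (Paternain et al., 2023, Section 3.8).

A *Finsler metric* $L(x,v)$ is a family of norms in $v$, smooth for $v\ne0$, with $\partial_v^2L^2$ positive definite. A Finsler metric on $\mathbb R^k$ is *projective* if straight segments are shortest paths. Its geodesics are then straight and have no conjugate points.

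A map $f$ from a metric space $(X,d)$ has *distortion* at most $D$ if, after rescaling the target, $d(x,y)\le d(fx,fy)\le D\,d(x,y)$. The *aspect ratio* $\Delta$ of $X$ is its diameter divided by its least positive distance. Throughout, $n\ge3$ and $0<\varepsilon\le\frac12$. In the statements, $C$ is an absolute constant.

### 2.2 MAIN RESULTS

**Theorem 2.1** (Universality in Subpolynomial Dimension)**.** *Every $n$-point metric space embeds with distortion at most $1+\varepsilon$ in some $(\mathbb R^N,g)$ with a global logarithm, where*
$$N\le\varepsilon^{-C}\exp\Big(C\sqrt{\log n\,\log(1/\varepsilon)}\Big).$$

**Theorem 2.2** (Polylogarithmic Dimension)**.** *Every $n$-point metric space $X$ has a map $f$ into some $(\mathbb R^N,g)$ with a global logarithm such that*
$$|d_g(fx,fy)-d(x,y)|\le\varepsilon\operatorname{diam}X,\qquad N\le(\varepsilon^{-1}\log n)^C.$$
*Hence distortion $1+\varepsilon$ is possible with $N\le(\varepsilon^{-1}\Delta\log n)^C$. Both statements also hold with a projective Finsler metric in place of $g$.*

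The dimension cannot be bounded.

**Prop 2.3** (Lower Bound)**.** *The graph $\{0,\dots,\ell\}^{N+1}$ with the $\ell_\infty$ distance needs distortion at least $\ell/(2N)$ in every $(\mathbb R^N,g)$ with a global logarithm.*

In dimension three, the worst-case distortion is therefore $\Omega(n^{1/4})$. Bounded distortion requires $N\ge(1-o(1))\log n/\log\log n$, even for graphs of diameter $O(\log n)$. For such graphs, Theorem 2.2 is optimal up to the exponent $C$.

The metrics can be given in DRM's parameterization, as the matrix exponential of a neural network with symmetric matrix values.

**Corollary 2.4.** *In Theorems 2.1 and 2.2, the target may instead be the unit ball of $\mathbb R^N$ with a simple metric $\exp\circ\operatorname{sym}\circ f_{\rm nn}$, where $f_{\rm nn}$ is a $\tanh$ network with one hidden layer.*

All proofs are in Appendix A.

### 2.3 COMPARISON WITH OTHER TARGETS

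The table gives the worst-case dimension needed for $n$ points at a fixed distortion $1<D<2$. In each row, the target may depend on the data.

| Target | Every geodesic is shortest | Dimension |
|---|---|---|
| Arbitrary Riemannian metric on $\mathbb R^N$ | no | at most $3$ (DRM) |
| Hadamard manifold | yes | none suffices (Eskenazis et al., 2019) |
| Strictly convex normed space | yes | $\Omega(n)$ (Arias-de-Reyna & Rodríguez-Piazza, 1992) |
| Metric with a global logarithm | yes | $\exp(O(\sqrt{\log n}))$ (Theorem 2.1) |

The lower bound in the third row holds for all normed spaces. For bounded-degree expanders the separation is exponential. Normed spaces need dimension $n^{\Omega(1/D)}$ (Naor, 2017), whereas Theorem 2.2 gives $(\log n)^{O(1)}$.

## 3 CONSTRUCTION

### 3.1 METRICS WITH STRAIGHT GEODESICS

Let $\chi$ be an even Schwartz function on $\mathbb R\times\mathbb R^k$, with $k\ge2$. For a two-dimensional linear subspace $\Pi$ and a vector $\xi$, put
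$$H_\Pi[\chi](\xi)=-\int_\Pi\partial_\xi^2\chi .$$
This depends only on $\xi$ modulo $\Pi$. We say that a Finsler metric *vanishes at infinity* if $\sup_{|v|=1}L(x,v)\to0$ as $|x|\to\infty$. The following is a form of the classical Busemann–Pogorelov construction.

**Prop 3.1** (Metrics from Kernels)**.** *Suppose that $H_\Pi[\chi](\xi)>0$ whenever $\xi\notin\Pi$. Then*
$$L(x,v)=\int_{\mathbb R}\frac{A_x(0)-A_x(\beta v)}{\beta^2}\,d\beta,\qquad A_x(u)=\int_{\mathbb R}\chi(\alpha,\alpha x+u)\,d\alpha, \tag{1}$$
*is a projective Finsler metric on $\mathbb R^k$. It has diameter at most $2\pi^2\chi(0)$ and vanishes at infinity.*

Our central result chooses $\chi$ to encode arbitrary data.

**Theorem 3.2** (Compression of Sparse Vectors)**.** *There are absolute constants $C_0,q_0$ with the following property. Let $q\ge q_0$ be an integer and $\tau=q^{-C_0}$. Let $(z_a)_{a\in\mathcal A}$ be vectors of norm at most $2$ in $\ell_\infty^n$, where $n,|\mathcal A|\le e^q$. Write $Bw=\sum_aw_az_a$.*

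*Then there are a projective Finsler metric $L$ on $\mathbb R^k$ and a linear map $U:\mathbb R^{\mathcal A}\to\mathbb R^k$ such that*
$$\Big|d_L(Uw,Uw')-\|B(w-w')\|_\infty\Big|\le\frac1q\sum_a\Big|\log\frac{w_a+\tau}{w'_a+\tau}\Big| \tag{2}$$
*for all $w,w'\in[0,2]^{\mathcal A}$ supported on a common set of at most $q$ indices. The dimension $k\le q^C$ depends only on $q$. The metric has diameter $O(q^6)$ and vanishes at infinity.*

The map $U$ sends basis vectors to almost orthogonal vectors. The kernel recovers a sparse vector by thresholding and then evaluates its norm. Thresholding breaks convexity, so we also reduce the kernel slightly for each coordinate that crosses the threshold. Where few coordinates cross, these reductions restore convexity. Where many cross, they make the kernel negligible.

### 3.2 FROM FINSLER TO RIEMANNIAN

**Theorem 3.3** (Riemannian Approximation)**.** *Let $L$ be a Finsler metric near a convex body $\Omega\subset\mathbb R^k$, with $k\ge2$. Suppose that any two points of $\Omega$ are joined by a unique shortest path in $\Omega$, and that this path is a geodesic without conjugate points. Then every finite subset of $\operatorname{int}\Omega$ maps into the interior of a simple Riemannian manifold of dimension $k(k+3)/2$, with arbitrarily small error in its distances.*

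The additional coordinates select an ellipsoid inside the unit ball of $L$. They are cheap to change, so a geodesic selects the ellipsoid best suited to its direction.

### 3.3 SPARSE COORDINATES

Theorems 3.2 and 3.3 give Theorem 2.2. To remove the dependence on $\Delta$, we must preserve distances at one scale without stretching much smaller distances. Put
$$\Lambda=\varepsilon^{-1}\exp\sqrt{\log n\,\log(1/\varepsilon)} .$$

**Prop 3.4** (Locally Sparse Coordinates)**.** *Let $X$ have at most $n$ points, and let $Q\ge\Lambda^C$. There are vectors $z_a\in\ell_\infty^n$ of norm at most $2$ and functions $w_a:X\to[0,1]$ such that:*

1. *each $w_a$ is $Q$-Lipschitz;*
2. *on each ball of radius $1/Q$, all but at most $Q$ of the $w_a$ vanish identically;*
3. *$F=\sum_aw_az_a$ satisfies $\min(d(x,y),1)-\varepsilon\le\|F(x)-F(y)\|_\infty\le(1+\varepsilon)d(x,y)$.*

## 4 DISCUSSION

**Optimal Dimension.** For general metrics, a gap remains between $\log n/\log\log n$ and $\exp(O(\sqrt{\log n}))$. The upper bound exceeds a power of $\log n$ only because of Prop 3.4. We also do not know whether the additive statement of Theorem 2.2 needs any dependence on $n$.

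**Computational Cost.** These are existence results, and the exponents are large. We do not bound the curvature, the width of the network, or the cost of solving the geodesic equation. The guarantee is that any exact solution of the boundary value problem is the shortest path.

## 5 RELATED WORK

**Metric Embeddings.** Without uniqueness of geodesics, closed surfaces already approximate all graphs (Cassorla, 1992; Liu et al., 2026). Matoušek (1996) and Naor (2017) proved polynomial lower bounds on the dimension of normed targets at every fixed distortion. Eskenazis et al. (2019) showed that nonpositive curvature is not universal even for coarse embeddings. Prop 2.3 adapts the topological method that Matoušek (1990) used for Euclidean targets.

**Convex and Finsler Geometry.** The representation of projective metrics by signed measures on hyperplanes is due to Busemann and Pogorelov (Pogorelov, 1979). Deducing positivity from the maximality of central sections is an idea of Gardner et al. (1999), also used by Kalton et al. (2007). Theorem 3.3 uses the joint convexity of $v^\top M^{-1}v$, familiar from dynamic optimal transport, and a smoothing argument of Ghomi (2002). The passage from simple to complete manifolds is a theorem of Chen et al. (2023).

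**Sketches and Spanners.** Almost orthogonal vectors and threshold decoding are standard in dimension reduction and compressed sensing. The landmarks in the proof of Prop 3.4 follow the hierarchies of Elkin & Peleg (2004) and Thorup & Zwick (2006). Contracting short edges to separate scales is also a standard device.

## 6 CONCLUSION

Riemannian manifolds with a global logarithm represent every finite metric almost isometrically, in far fewer dimensions than normed spaces need. The dimension must grow with the number of points, but only subpolynomially. Whether such metrics can be found efficiently by training remains open.

## REFERENCES

Anonymous. Learning complex geometric structures from data with Deep Riemannian Manifolds. Manuscript under double-blind review.

J. Arias-de-Reyna and L. Rodríguez-Piazza. Finite metric spaces needing high dimension for Lipschitz embeddings in Banach spaces. *Israel J. Math.*, 79, 1992.

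M. Cassorla. Approximating compact inner metric spaces by surfaces. *Indiana Univ. Math. J.*, 41, 1992.

D. Chen, A. Erchenko, and A. Gogolev. Riemannian Anosov extension and applications. *J. Éc. polytech. Math.*, 10, 2023. arXiv:2009.13665.

M. Elkin and D. Peleg. $(1+\epsilon,\beta)$-spanner constructions for general graphs. *SIAM J. Comput.*, 33, 2004.

A. Eskenazis, M. Mendel, and A. Naor. Nonpositive curvature is not coarsely universal. *Invent. Math.*, 217, 2019.

R. J. Gardner, A. Koldobsky, and T. Schlumprecht. An analytic solution to the Busemann–Petty problem on sections of convex bodies. *Ann. of Math.*, 149, 1999.

M. Ghomi. The problem of optimal smoothing for convex functions. *Proc. Amer. Math. Soc.*, 130, 2002.

K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4, 1991.

N. J. Kalton, A. Koldobsky, V. Yaskin, and M. Yaskina. The geometry of $L_0$. *Canad. J. Math.*, 59, 2007.

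W. Klingenberg. Riemannian manifolds with geodesic flow of Anosov type. *Ann. of Math.*, 99, 1974.

S. Liu, Z. Li, and B. Li. Almost-isometric embeddings of graphs into Riemannian manifolds. arXiv:2611.29469, 2026.

J. Matoušek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. *Comment. Math. Univ. Carolin.*, 31, 1990.

J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.*, 93, 1996.

A. Naor. A spectral gap precludes low-dimensional embeddings. In *SoCG*, 2017.

G. Paternain, M. Salo, and G. Uhlmann. *Geometric Inverse Problems*. Cambridge University Press, 2023.

A. V. Pogorelov. *Hilbert's Fourth Problem*. Winston, 1979.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

M. Thorup and U. Zwick. Spanners and emulators with sublinear distance errors. In *SODA*, 2006.

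## A PROOFS

Auxiliary notation is local to each subsection.

### A.1 PROOF OF PROP 3.1

The function $A_x$ is even and Schwartz, and depends smoothly on $x$. Hence $L$ is smooth for $v\ne0$, and is even and positively $1$-homogeneous in $v$. Differentiation gives
$$\partial_v^2L[\xi,\xi]=-\iint\partial^2_{(0,\xi)}\chi(\alpha,\alpha x+\beta v)\,d\alpha\,d\beta .$$
This is positive for $\xi\notin\mathbb Rv$, by the hypothesis for $\Pi=\operatorname{span}\{(1,x),(0,v)\}$. So $L(x,\cdot)$ is convex, and is therefore a seminorm. It would be constant in the direction of any null vector, which the Hessian excludes. Thus $L$ is a Finsler metric.

Write $\chi(\alpha,y)=\iint e^{i(s\alpha+p\cdot y)}m(s,p)\,ds\,dp$, with $m$ real, even and Schwartz. Since $\int(1-\cos\beta t)\beta^{-2}d\beta=\pi|t|$, we have
$$L(x,v)=2\pi^2\int|p\cdot v|\,m(-p\cdot x,p)\,dp .$$
Consequently $L$ vanishes at infinity, and every full line has length $2\pi^2\chi(0)$. The segment $[x,y]$ has length
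$$\ell(x,y)=2\pi^2\int\operatorname{sgn}(p\cdot(y-x))\int_{p\cdot x}^{p\cdot y}m(-s,p)\,ds\,dp .$$
For $y\ne x$, this gives $\partial_y\ell(x,y)=\partial_vL(y,y-x)$, a covector of dual norm one. Every path from $x$ to $y$ therefore has length at least $\ell(x,y)$. □

### A.2 PROOF OF THEOREM 3.2

**Parameters.** Put
$$p=2q^3,\quad\rho=q^{-3},\quad R=q^4,\quad\lambda=q^{-6},\quad\delta=q^{-8},\quad m=q^9 .$$
Let $\tau,\tau',\mu$ be negative powers of $q$, chosen in this order. Each exponent is an absolute constant, sufficiently large in terms of the preceding ones. Implied constants are absolute, and $q$ is large.

Take $k=\lceil5q/\mu^2\rceil$. Normalized random sign vectors and Hoeffding's inequality give unit vectors $u_a\in\mathbb R^k$ with $|u_a\cdot u_b|\le\mu$ for $a\ne b$. For $y\in\mathbb R^k$, write $y_a=u_a\cdot y$.

**The kernel.** We use three ingredients.

- Fix a smooth convex function $\phi$ on $[0,\infty)$ that vanishes on $[0,1]$ and has slope one on $[2,\infty)$. Put $\Phi(t)=\phi(\|Bt\|_p)$ for $t\in\mathbb R^{\mathcal A}$. This function is smooth, even and convex. Since $n^{1/p}\le1+q^{-2}$, Hölder's inequality bounds its partial derivatives of order $1\le j\le4$ by $O(p^{j-1})$.
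- Let $\sigma(t)=\tau\sigma_0(t/\tau)$. Here $\sigma_0$ is a fixed smooth odd function, zero on $[-3,3]$ and equal to the identity outside $[-4,4]$.
- Let $\gamma(t)=e^{-t^2/2\tau^2}$ and $\psi(t)=\exp(-(\tau'/\tau)^2\varphi(t/\tau'))$. Here $\varphi$ is a fixed smooth even convex function, zero on $[-1,1]$ and equal to $t^2/2$ outside $[-3,3]$. Thus $\psi$ is log-concave, equals $1$ for $|t|\le\tau'$, and equals $\gamma$ for $|t|\ge3\tau'$.

Define
$$K(y)=e^{-\rho^2|y|^2/2}\;e^{-\Phi((\sigma(y_a))_a)}\prod_a\big(1-\delta+\delta\psi(y_a)\big),$$
$$\chi(\alpha,y)=e^{-\alpha^2/2}\big(K(y)+q^{-2}e^{-|y|^2/2}\big).$$
These are even Schwartz functions. For $S\subset\mathcal A$ with $|S|\le2m$, define $K_S$ by two changes to $K$: replace $\sigma(y_a)$ by $0$ for $a\notin S$, and replace $\psi(y_a)$ by $\gamma(y_a)$ for $a\in S$.

**Step 1: $K_S$ is a finite sum of even log-concave Schwartz functions.** Let $t$ and $\eta$ be supported on $S$, with $t_a=y_a$ and $\eta_a=\sigma(y_a)-y_a$ there. Subscripts on $\Phi$ denote partial derivatives. Taylor's formula gives
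$$e^{-\Phi(t+\eta)}=e^{-\Phi(t)}\Big(1+\sum_a\eta_aP_a+\sum_{a,b}\eta_a\eta_bP_{ab}\Big),$$
where $P_a=-\Phi_a(t)$ and
$$P_{ab}=\int_0^1(1-r)(\Phi_a\Phi_b-\Phi_{ab})(t+r\eta)\,e^{\Phi(t)-\Phi(t+r\eta)}\,dr .$$

Put $G_a=\delta\gamma(y_a)/(1-\delta)$ and $\tilde\eta_a=(1+1/G_a)\eta_a$. For every $J\subset S$,
$$\prod_{a\in S}(1+G_a)=\prod_{a\in J}(1+1/G_a)\sum_{J\subset I\subset S}\ \prod_{a\in I}G_a .$$
Apply this to the Taylor terms with $J=\emptyset$, $\{a\}$ and $\{a,b\}$. We obtain
$$e^{-\Phi(t+\eta)}\prod_{a\in S}(1+G_a)=e^{-\Phi(t)}\sum_{I\subset S}(1+E_I)\prod_{a\in I}G_a, \tag{3}$$
where
$$E_I=\sum_{a\in I}\tilde\eta_a(P_a+\eta_aP_{aa})+\sum_{\substack{a,b\in I\\a\ne b}}\tilde\eta_a\tilde\eta_bP_{ab}$$
is an even function of $y$.

Fix $I$, and normalize a direction $\xi$ by $\rho^2|\xi|^2+\tau^{-2}\sum_{a\in I}\xi_a^2=1$. For $a\in I$ we have $|\xi_a|\le\tau$. Also $\eta_a$ vanishes when $|y_a|\ge4\tau$. So for $a\in I$, the functions $\eta_a,\tilde\eta_a$ and their first two derivatives along $\xi$ are $O(\tau/\delta)$.

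For every $a\in S$ we have $|\xi_a|\le1/\rho$, so
$$\eta_a=O(\tau),\qquad\partial_\xi\eta_a=O(\rho^{-1}),\qquad\partial_\xi^2\eta_a=O(\rho^{-2}\tau^{-1}).$$
Provided $m\tau\le1$, it follows that
$$P_a,\quad\partial_\xi P_a,\quad\partial_\xi^2P_a,\quad P_{ab},\quad\partial_\xi P_{ab},\quad\tau\,\partial_\xi^2P_{ab}$$
are bounded by $q^{C_1}$, with $C_1$ independent of the choice of $\tau$. Each $P_{ab}$ in $E_I$ carries two factors of size $O(\tau/\delta)$. Hence
$$|E_I|+|\partial_\xi^2E_I|=O(m^2\delta^{-2}q^{C_1}\tau).$$
Choose $\tau$ so that this is at most $1/4$. Then $1+E_I>0$, and
$$\partial_\xi^2\log\Big(e^{-\rho^2|y|^2/2}(1+E_I)\prod_{a\in I}G_a\Big)\le-1+\tfrac13<0 .$$
The factor $e^{-\Phi(t)}$ is log-concave. The product over $a\notin S$ expands into a sum of log-concave functions. Together with (3), this proves the claim.

Marginals of log-concave functions are log-concave (Prékopa, 1973), and an even log-concave function is maximal at zero. Therefore
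$$H_\Pi[e^{-\alpha^2/2}K_S]\ge0\qquad\text{for every }\Pi. \tag{4}$$

**Step 2: derivative bounds.** Write $Y=(\alpha,y)$. For $F=K$ or $F=K_S$, and $j\le2$, we claim that
$$\|D^j(e^{-\alpha^2/2}F)\|\le\begin{cases}\tau^{-11}F(y),&|Y|\le R,\\ \tau^{-11}e^{2q}(1+|Y|)^2e^{-\rho^2|Y|^2/2},&\text{for all }Y.\end{cases} \tag{5}$$
The second bound follows by differentiating $\log F$ term by term and using $|\mathcal A|\le e^q$.

For the first, note that the Gram matrix of any set $T$ of at most $1/\mu$ vectors $u_a$ has norm at most $2$. Thus
$$\sum_{a\in T}\xi_a^2\le2|\xi|^2. \tag{6}$$
Let $|y|\le R$. For small $\mu$, (6) shows that at most $2R^2/\tau'^2$ indices satisfy $|y_a|\ge\tau'$. It also applies to these indices together with $S$. All other indices contribute nothing near $y$.

The functions $\log(1-\delta+\delta\psi(t))$ and $\log(1-\delta+\delta\gamma(t))$ have first derivative $O(|t|/\tau^2)$ and second derivative $O(\tau^{-2})$. By (6), the logarithm of the product in $F$ has gradient and Hessian $O(R/\tau^2)$. Only the indices with $|y_a|\ge3\tau$ enter the derivatives of the $\Phi$ term, and there are at most $R^2/\tau^2$ of them. So the gradient and Hessian of $\log F$ are at most $\tau^{-5}$. This proves (5). Its constants do not involve $\tau'$.

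**Step 3: $\chi$ satisfies the hypothesis of Prop 3.1.** Fix $\Pi$. Let $W$ be the set of $Y\in\Pi$ with $|Y|\le R$ for which at most $m$ indices satisfy $|y_a|>\tau$. This set is compact and contains a neighborhood of $0$ in $\Pi$.

Choose $Y_1,Y_2\in W$ spanning a parallelogram of maximal area. Let $S$ consist of the indices with $|y_a|>\tau$ at $Y_1$ or at $Y_2$. Then $|S|\le2m$. By Cramer's rule, every point of $W$ is a combination of $Y_1,Y_2$ with coefficients in $[-1,1]$. Hence $|y_a|\le2\tau$ on $W$ for all $a\notin S$.

We compare $K$ and $K_S$ on four regions of $\Pi$.

- For $a\in S$, the linear form $y_a$ has norm at least $\tau/R$ on $\Pi$. So the strips $\{|y_a|\le3\tau'\}$, $a\in S$, meet the disc $|Y|\le R$ in total area at most $24mR^2\tau'/\tau$.
- At a point of $W$ outside these strips, $K=K_S$ on a full neighborhood.
- In the disc but outside $W$, both functions are at most $(1-\delta/3)^m\le e^{-q/3}$.
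- Outside the disc, the second bound in (5) integrates to at most $e^{-q}$, because $\rho R=q$.

For a unit vector $\xi\perp\Pi$, it follows that
$$\big|H_\Pi[e^{-\alpha^2/2}(K-K_S)](\xi)\big|\le2\tau^{-11}\big(24mR^2\tau'/\tau+\pi R^2e^{-q/3}\big)+2e^{-q}.$$
Our choice of $\tau'$ makes this less than $q^{-2}$. The added Gaussian in $\chi$ contributes $2\pi q^{-2}$. By (4), $H_\Pi[\chi](\xi)>0$. Let $L_0$ be the resulting metric (1).

**Step 4: distances.** Put $Uw=\lambda\sum_aw_au_a$. Fix a set $T$ of at most $q$ indices, $w\in[0,2]^T$, and $v\in\mathbb R^T$ with $\|v\|_1=1$. Set
$$V=\sum_av_au_a,\qquad\ell=\sum_a\frac{|v_a|}{w_a+\tau}\ge\frac13,\qquad h(\beta)=\frac{A_{Uw}(\beta V)}{\sqrt{2\pi}}-e^{-\Phi(\beta v)} .$$
With the absolute constant $c_0=\int(1-e^{-\phi(|\beta|)})\beta^{-2}d\beta>0$, formula (1) gives
$$\frac{L_0(Uw,V)}{\sqrt{2\pi}}-c_0\|Bv\|_p=\int\frac{h(0)-h(\beta)}{\beta^2}\,d\beta . \tag{7}$$
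The function $h$ is even and $|h|\le2$. By (5), $|h''|\le\tau^{-12}$. We claim that
$$h'(\beta)=O(q^{-2}\ell)\qquad\text{for }|\beta|\le q^2. \tag{8}$$

Let $\alpha$ be a standard normal variable. Put $t=\alpha\lambda w+\beta v$ and $y=\sum_at_au_a$. The first term of $h$ is the expectation of $K(y)+q^{-2}e^{-|y|^2/2}$. The added Gaussian and the event $|\alpha|>q$ contribute $O(q^{-2})$ to $h'$.

When $|\alpha|\le q$, we have $\|t\|_1\le2q^2$, $|y_a-t_a|\le2\mu q^2<\tau'$ and $|V_a-v_a|\le\mu$. Indices outside $T$ drop out. Since $\mu$ is chosen last, we may replace $K(y)$ by
$$e^{-\rho^2|t|^2/2}\cdot e^{-\Phi(\sigma(t))}\cdot\prod_{a\in T}(1-\delta+\delta\psi(t_a)), \tag{9}$$
with error $O(q^{-2})$ in the $\beta$-derivative.

The variable $t_a$ is Gaussian with standard deviation $\lambda w_a$. Also $\int|\psi'|=2$ and $|\psi'|=O(1/\tau)$. Therefore
$$\mathbb E|\psi'(t_a)|+\tau^{-1}\mathbb P(|t_a|\le4\tau)=O\Big(\frac1{\lambda(w_a+\tau)}\Big). \tag{10}$$

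The first and third factors in (9) are $1+O(q^{-2})$. The derivative of the first is $O(q^{-2})$. By (10), the derivative of the third has expected absolute value $O(\delta\ell/\lambda)=O(q^{-2}\ell)$. The derivative of the middle factor is $O(1)$, and differs from that of $e^{-\Phi(\beta v)}$ by
$$O\Big(p\|\sigma(t)-\beta v\|_1+\sum_a|v_a|\mathbf 1_{|t_a|\le4\tau}\Big).$$
This has expectation $O(pq\lambda+\tau\ell/\lambda)=O(q^{-2}\ell)$, which proves (8).

Split the integral (7) at $|\beta|=\tau^{13}$ and $|\beta|=q^2$. Using the bounds on $h''$, $h'$ and $h$ on the three ranges, we find that it is $O(q^{-2}\ell\log q)$. Moreover, $\|Bv\|_p=\|Bv\|_\infty+O(q^{-2})$. Thus $L=L_0/(\sqrt{2\pi}\,c_0\lambda)$ satisfies
$$\big|L(Uw,Uv)-\|Bv\|_\infty\big|\le\frac1q\sum_a\frac{|v_a|}{w_a+\tau}.$$
By homogeneity this holds for all $v\in\mathbb R^T$. Segments are shortest, so integration from $w$ to $w'$ gives (2). The diameter is $O(1/\lambda)=O(q^6)$. □

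### A.3 PROOF OF THEOREM 3.3

Constants may depend on $L$ and $\Omega$. Assume $0\in\operatorname{int}\Omega$, and let $d_L$ be the path distance in $\Omega$. The variable $x$ ranges over a small compact neighborhood of $\Omega$. The variable $b$ ranges over symmetric $k\times k$ matrices, viewed also as quadratic forms.

**Step 1: a concave family of ellipsoids.** Let $L^*$ be the dual norm and $h=(L^*)^2$. For a Euclidean unit covector $\xi$, put $v=\partial_\xi L^*(x,\xi)$. Strong convexity and symmetry give a uniform $c>0$ such that
$$h(x,\zeta)-(v\cdot\zeta)^2\ge2c|\zeta\wedge\xi|^2\qquad\text{for all }\zeta .$$
The matrix $b^*(x,\xi)=vv^\top+c(I-\xi\xi^\top)$ is positive definite, smooth, and even in $\xi$. Define
$$\psi_1(x,b)=\max_{|\zeta|=1}\big[b(\zeta,\zeta)-h(x,\zeta)+\kappa|b-b^*(x,\zeta)|^2\big].$$
We have $|b^*(x,\xi)-b^*(x,\zeta)|=O(|\xi\wedge\zeta|)$. So for small $\kappa>0$, the bracket at $b=b^*(x,\xi)$ is at most $-\frac c2|\zeta\wedge\xi|^2$, and it vanishes at $\zeta=\pm\xi$. Its maximum on projective space is unique and nondegenerate. Hence $\psi_1$ vanishes on the set $\Gamma=\{(x,b^*(x,\xi))\}$ and is smooth near it.

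The function $\psi_1-\kappa|b|^2$ is convex in $b$. Patch $\psi_1$ near $\Gamma$ with a mollification of $\psi_1$, using a fixed cutoff supported where $\psi_1$ is smooth. The mollifications converge in $C^2$ on that support. A fine enough one gives a smooth $\psi$ with $\psi=\psi_1$ near $\Gamma$ and $\partial_b^2\psi\ge\kappa$.

Put $M=b-\psi I$. The strictly concave function $b\mapsto M(x,b)(\xi,\xi)$ has the local maximum $h(x,\xi)$ at $b^*(x,\xi)$, by the definition of $\psi_1$. This maximum is therefore global and unique.

Where $M>0$, put $\varrho=\operatorname{tr}M^{-1}-c_1$, with $c_1$ so large that $\varrho<0$ on $\Gamma$. Then $\partial_b^2\varrho>0$. The set $\{\varrho\le0\}$ has convex fibers, and is compact because $\psi$ grows quadratically in $b$. On $\{\varrho=0\}$ we have $\nabla_b\varrho\ne0$.

Now keep $\varrho$ fixed and replace $M$ by $M-\theta(\varrho)I$. Choose $\theta$ smooth, convex and nondecreasing, zero to the left of a short interval ending at $0$, with $\theta'(0)$ large and $\theta(0)$ small. Near $\{\varrho\le0\}$ we still have $M>0$, the same maxima, and
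$$\partial_b^2M[\beta,\beta]\le-\kappa|\beta|^2I .$$
In addition,
$$\partial_bM[\nabla_b\varrho]<0\qquad\text{on }\{\varrho=0\}. \tag{11}$$

By duality,
$$\ell(x,v,b):=M^{-1}(v,v)\ge L(x,v)^2. \tag{12}$$
For $v\ne0$, equality holds exactly at $b=b^*(x,\xi)$, where $\xi$ is the direction of $\partial_vL(x,v)$. We call this the *optimal* $b$ for $(x,v)$.

Let primes denote derivatives along a line with direction $(X,V,\beta)$ in the variables $(x,v,b)$. With $\xi=M^{-1}v$,
$$\ell''=2|V-M'\xi|^2_{M^{-1}}-M''(\xi,\xi)\ge c_2(|V|^2+|v|^2|\beta|^2)-C_2|v|^2|X|^2 \tag{13}$$
for some constants $c_2,C_2>0$.

**Step 2: a metric with convex faces.** For small $\eta>0$, choose a smooth convex function $r(x)$ with $(1-\eta)\Omega\subset\{r<0\}$ and $\{r\le0\}\subset\Omega$. For $0<\delta\le\eta$, put
$$D=\{r\le0,\ \varrho\le0\},\qquad\omega=1+\delta e^{\delta^{-5/2}r},$$
$$g^0=M^{-1}(dx,dx)+\delta^2|db|^2,\qquad g=\omega g^0 .$$
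We claim that, for fixed $\eta$ and small $\delta$, both faces of $D$ are strictly convex.

A unit-speed $g^0$-geodesic satisfies
$$\dot x=M\xi,\qquad\dot\xi=-\tfrac12\nabla_xM(\xi,\xi),\qquad\delta^2\ddot b=-\tfrac12\nabla_bM(\xi,\xi),$$
with $|\xi|^2+\delta^2|\dot b|^2$ comparable to $1$. Hence $\ddot x$ and $\ddot r$ are $O(\delta^{-1})$. On $\{\varrho=0\}$, (11) gives
$$\ddot\varrho=\partial_b^2\varrho[\dot b,\dot b]-\frac{\partial_bM[\nabla_b\varrho](\xi,\xi)}{2\delta^2}+O(\delta^{-1})\ge c_3\delta^{-2}$$
for some $c_3>0$.

On vectors tangent to a level set of a function $f$, the conformal change adds $\frac12\langle d\log\omega,df\rangle_{g^0}\,g^0$ to the Hessian of $f$. For $f=r$ on $\{r=0\}$, the coefficient is at least a positive multiple of $\delta^{-3/2}$. For $f=\varrho$, it is $O(\delta^{-3/2})$. This proves the claim. Fix such a $\delta=\delta(\eta)$.

Shortest paths in $D$ are now geodesics, and those with interior endpoints stay in the interior. Uniformly in the endpoints,
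$$d_L(x,x')\le d_g((x,b),(x',b'))\le d_L(x,x')+O(\eta). \tag{14}$$
The lower bound follows from (12). For the upper bound, scale the $L$-geodesic by $1-\eta$ and join its ends to $x,x'$ by segments. Lift the three pieces using the optimal $b$, and make the remaining connections inside the convex fibers. The total variation of $b$ is bounded, so it costs $O(\delta)$.

**Step 3: shortest paths are unique for small $\eta$.** Suppose not. Along a sequence $\eta\to0$, take two distinct shortest paths $\gamma^i=(x^i,b^i)$, $i=0,1$, with common endpoints and constant speed on $[0,1]$. We pass to subsequences freely, and assume that the endpoints converge.

By (12) and (14), both $x^i$ converge uniformly and weakly in $H^1$ to the unique constant-speed shortest $L$-path $\bar x$ between the limiting endpoints. Their $L$-energies converge too. Strong convexity of $L^2$ then gives strong convergence in $H^1$. We also have $\int(\ell-L^2)\,dt\to0$. So if $\bar x$ is nonconstant, both $b^i$ converge almost everywhere to the optimal $b$ along $\bar x$.

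Put $(X,\beta)=\gamma^1-\gamma^0$ and $\gamma^s=\gamma^0+s(X,\beta)$ for $0\le s\le1$. These paths satisfy $r\le0$. Since the fibers are convex and $X\to0$ uniformly, they eventually lie where Step 1 applies. The $g$-energy of $\gamma^s$ has derivative zero at $s=0$ and $s=1$. Its second derivative therefore vanishes at some intermediate $s$. Evaluate everything at that $s$, and write $v=\dot x^s$.

Convexity of $r$ and $r\le0$ give $(\omega')^2\le\delta\omega''$. Hence, for any nonnegative function $f$,
$$(\omega f)''\ge\omega f''-\delta(f')^2/f,$$
where the last term is zero if $f=0$. Apply this to $f=\ell$ and to $f=\delta^2|\dot b|^2$. For small $\delta$ we get
$$\int\big(\ell''+\delta^2|\dot\beta|^2\big)dt\le O(\delta)\int\big(|\dot X|^2+|v|^2|\beta|^2+|v|^2|X|^2\big)dt. \tag{15}$$

If $\int(|\dot X|^2+|v|^2|\beta|^2)dt$ were zero, then $X=0$, and (15) would force $\beta=0$. So we may rescale $(X,\beta)$ to make this integral one. Then $X\to\bar X$ uniformly and weakly in $H^1_0$, and $|v|\beta\to Z$ weakly in $L^2$. By (15), $\limsup\int\ell''dt\le0$. By (13),
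$$C_2\int|\dot{\bar x}|^2|\bar X|^2dt\ge c_2 .$$
Thus $\bar x$ is nonconstant and $\bar X\ne0$.

The integrand $\ell''$ is a quadratic form in $(|v|X,\dot X,|v|\beta)$. Its coefficients are bounded and converge almost everywhere. It is positive in the last two variables, and the first converges strongly in $L^2$. Weak lower semicontinuity gives $\int\ell''dt\le0$ along the limiting path, in the direction $(\bar X,\dot{\bar X},Z/|\dot{\bar x}|)$.

The function $\ell-L^2$ is nonnegative and vanishes along the limiting path, so its Hessian is nonnegative there. The second variation of the $L$-energy of $\bar x$ in the direction $\bar X\ne0$ is therefore at most zero. This contradicts the absence of conjugate points on $\bar x$.

**Step 4: a simple subdomain.** Fix a small $\eta$ and a point $o\in\operatorname{int}D$. Let $\mathcal U$ be the open star-shaped set of velocities at $o$ whose geodesics stay in $\operatorname{int}D$ up to time one. Send each interior point to the initial velocity of its shortest path from $o$. By Step 3, this map is continuous and injective, so it is open by invariance of domain. Its image is closed in $\mathcal U$, since limits of shortest paths are shortest. The image is therefore all of $\mathcal U$.

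Thus every geodesic in $\operatorname{int}D$ is shortest. These geodesics have bounded length and no conjugate points.

For large $A$, consider
$$D'=\{e^{Ar}+e^{A\varrho}\le1\}\subset\operatorname{int}D .$$
Its boundary is smooth, because $dr$ and $d\varrho$ are independent at the corner of $D$. For $f\in\{r,\varrho\}$,
$$\operatorname{Hess}e^{Af}=Ae^{Af}(\operatorname{Hess}f+A\,df^2).$$
The bracket is uniformly positive definite in a fixed neighborhood of the face $f=0$. Outside that neighborhood, the whole expression is exponentially small in $A$. On $\partial D'$, one of the two exponentials is at least $1/2$. So $\partial D'$ is strictly convex, and each component of $D'$ is simple.

Lift the given finite set to $\Gamma$. For large $A$, one component of $D'$ contains in its interior all the lifted points and the shortest paths between them. Equation (14) finishes the proof. □

### A.4 PROOF OF PROP 3.4

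**Landmarks.** Put
$$J=\Big\lceil\sqrt{\log n/\log(1/\varepsilon)}\Big\rceil,\qquad m=\lceil n^{1/J}\rceil,\qquad M=m(J+1),$$
$$\rho_j=(100/\varepsilon)^{j-J}\quad(0\le j\le J),\qquad\eta=\varepsilon\rho_0/100 .$$
Both $M$ and $1/\eta$ are $\Lambda^{O(1)}$.

Start with $A_0=X$. Call $c\in A_j$ a *landmark*, with radius $\rho_c=\rho_j$, if at most $m$ points of $A_j$ lie within $4\rho_j$ of it. Let $A_{j+1}$ be a maximal set of the remaining points of $A_j$ with mutual distances greater than $8\rho_j$. Their balls of radius $4\rho_j$ are disjoint, so $|A_{j+1}|\le|A_j|/m$. Hence every point of $A_J$ is a landmark.

Every $x\in X$ has the following two properties.

- Some landmark satisfies $d(x,c)\le\varepsilon\rho_c/10$. Indeed, moving up the levels reaches a landmark of some level $j$ after distance at most $\sum_{i<j}8\rho_i$.
- At most $M$ landmarks are *near* $x$, meaning that $d(x,c)\le2\rho_c$. Indeed, those of level $j$ lie within $4\rho_j$ of each other.

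**Coordinates.** Choose shifts $\theta_c\in[0,1)$ and put $u_c(x)=\theta_c+d(x,c)/\eta$. Let $t=\lceil\sqrt{\log n}\rceil$ and $\kappa=e^{-t}/(8M^2)$. We require that no $x$ has $t+1$ near landmarks whose values $u_c(x)$ lie, modulo one, in an arc of length $2\kappa$. Independent uniform shifts violate this with probability at most $nM^{t+1}(4\kappa)^t<1$. So suitable shifts exist.

For $\theta\in[0,1)$, define the label
$$a(x,\theta)=\big\{(c,i):\ i=\lfloor u_c(x)+\theta\rfloor\le\rho_c/\eta\big\}.$$
Let $w_a(x)$ be the measure of $\{\theta:a(x,\theta)=a\}$. A landmark appearing in a label of $x$ satisfies $d(x,c)\le\rho_c+\eta$.

The labels of $x$ and $y$ can differ only through a landmark near one of them. Each such landmark causes a difference for a set of $\theta$ of measure at most $d(x,y)/\eta$. Thus $w_a$ is $(2M/\eta)$-Lipschitz, which proves property 1.

Suppose that $d(x,y)\le\kappa\eta$. Only landmarks near $x$ appear in the labels of $y$. Each integer $\lfloor u_c(y)+\theta\rfloor$ equals one of $\lfloor u_c(x)+\theta\pm\kappa\rfloor$. As $\theta$ varies, the list of these pairs takes at most $2M+1$ values. In each list, at most $t$ pairs have distinct entries. So at most $(2M+1)2^t$ labels occur on the ball of radius $\kappa\eta$. Since $e^t=\Lambda^{O(1)}$, property 2 follows.

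**Vectors.** For $l\in X$, put $f_l=\min(d(l,\cdot),1)$. Choose integers $\nu_{lc}$ such that
$$\big|(1+\varepsilon)\eta(\nu_{lc}+\theta_c)-f_l(c)+\varepsilon\rho_c/2\big|\le\eta .$$
Define
$$F_l(x)=\min_c\ (1+\varepsilon)\eta\,(\nu_{lc}+u_c(x)).$$
This function is $(1+\varepsilon)$-Lipschitz. Since $f_l$ is $1$-Lipschitz, the term indexed by $c$ lies between
$$f_l(x)+\varepsilon\big(d(x,c)-0.51\rho_c\big)\qquad\text{and}\qquad f_l(x)+2.5\,d(x,c)-0.49\,\varepsilon\rho_c .$$
A landmark with $d(x,c)\le\varepsilon\rho_c/10$ shows that $F_l(x)\le f_l(x)$. The lower estimate gives $F_l\ge f_l-\varepsilon$. It also shows that every minimizing $c$ has $d(x,c)\le0.51\rho_c$, and so appears in every label of $x$.

For each label $a$ that occurs, put
$$z_a(l)=(1+\varepsilon)\eta\min_{(c,i)\in a}(\nu_{lc}+i).$$
Because the $\nu_{lc}$ are integers,
$$z_{a(x,\theta)}(l)=(1+\varepsilon)\eta\,\Big\lfloor\min_c(\nu_{lc}+u_c(x))+\theta\Big\rfloor .$$
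Its absolute value is at most $2$, and its mean over $\theta$ is exactly $F_l(x)$. Thus $\sum_aw_az_a=(F_l)_l$. This gives the upper bound in property 3. The coordinate $l=x$ gives the lower bound. □

### A.5 PROOFS OF THEOREMS 2.1 AND 2.2 AND COROLLARY 2.4

**From simple to complete manifolds.** We use Theorem A of Chen et al. (2023). It states that a compact Riemannian manifold with strictly convex spherical boundary, no conjugate points, and hyperbolic (possibly empty) trapped set embeds isometrically, in codimension zero, in a closed manifold with Anosov geodesic flow. Simple manifolds satisfy these hypotheses.

A closed manifold with Anosov geodesic flow has no conjugate points (Klingenberg, 1974). Its universal cover is therefore $\mathbb R^N$ with a global logarithm. The simple manifold lifts to this cover. Its geodesics remain shortest there, so its distances are preserved. It thus suffices to construct simple targets.

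*Proof of Theorem 2.2.* Normalize $\operatorname{diam}X=1$. Apply Theorem 3.2 with
$$\mathcal A=X,\qquad z_x=(d(l,x))_{l\in X},\qquad q=\lceil\log n+C\varepsilon^{-2}\rceil .$$
We have $\|z_x-z_y\|_\infty=d(x,y)$. Send $x$ to $Ue_x$, where $e_x$ is the basis vector. By (2), the error is at most $2q^{-1}\log(1+1/\tau)\le\varepsilon/2$. This proves the projective statement. Theorem 3.3, applied to a large ball, gives the Riemannian one. For the distortion bounds, replace $\varepsilon$ by $\varepsilon/(3\Delta)$. □

*Proof of Theorem 2.1.* It suffices to obtain distortion $1+O(\varepsilon)$ for small $\varepsilon$.

**Step 1: one scale.** Apply Prop 3.4 with $Q=\lceil\Lambda^C\rceil$ and $C$ large. Discard the indices for which $w_a$ is identically zero. At most $nQ$ remain. Let $q=Q^6$, and take $L,U,\tau$ from Theorem 3.2.

To control the logarithms in (2), put
$$t_a(x)=\min\big(1,\ Q\,d(x,\{w_a>0\})\big),\qquad\tilde w_a=w_a+Q^{-3}(\tau^{t_a}-\tau).$$
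Each $\tilde w(x)$ has entries in $[0,2]$, of which at most $Q$ are nonzero. Since $t_a=0$ wherever $w_a>0$,
$$\tilde w_a+\tau=(w_a+Q^{-3})\tau^{t_a}+(1-Q^{-3})\tau .$$
So $\log(\tilde w_a+\tau)$ is Lipschitz with constant $Q^4+Q\log(1/\tau)$. Also $B(\tilde w-w)$ is Lipschitz with constant $4Q^{-1}\log(1/\tau)$. For $f=U\tilde w$, equation (2) yields
$$\big|d_L(fx,fy)-\|F(x)-F(y)\|_\infty\big|\le O(Q^{-1}\log Q)\,d(x,y)\le\varepsilon\,d(x,y).$$

For $R>0$, give length zero to all edges of length at most $\varepsilon R/n$ in the complete graph on $X$. The resulting path pseudometric lies between $d-\varepsilon R$ and $d$. Apply the construction above to its metric quotient, at scale $R$. We obtain projective metrics $L_R$ on a common $\mathbb R^k$, vanishing at infinity, and maps $f_R$ with these properties:

- $k=\Lambda^{O(1)}$, and $L_R$ has diameter at most $KR$, where $K=\Lambda^{O(1)}$;
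- $f_R$ is $(1+2\varepsilon)$-Lipschitz and identifies points at distance at most $\varepsilon R/n$;
- $d_{L_R}(f_Rx,f_Ry)\ge d(x,y)-3\varepsilon R$ whenever $d(x,y)\le R$.

**Step 2: widely separated scales share coordinates.** Take finitely many scales $R\in2^{\mathbb Z}$, so that every positive distance lies in some $(R/2,R]$. Group them by their exponent modulo
$$s=\lceil\log_2(2n^2K/\varepsilon^2)\rceil=\Lambda^{O(1)} .$$
Consider one group $R_1>R_2>\cdots$, and write $f_i,L_i$ for its maps and metrics. For small $\zeta>0$, put $f=\sum_i\zeta^if_i$.

For each $i$, and each value $P=(P_1,\dots,P_{i-1})$ of $(f_1,\dots,f_{i-1})$ on $X$, pull back $L_i$ by the affine map
$$y\mapsto\zeta^{-i}\Big(y-\sum_{j<i}\zeta^jP_j\Big).$$
Add all these metrics. The sum is projective, and its distance is the sum of their distances.

If no $f_i$ separates $x$ and $y$, then $fx=fy$. Otherwise, let $i$ be the first index that separates them. Then $d(x,y)>\varepsilon R_i/n$. As $\zeta\to0$, the contributions to the distance from $fx$ to $fy$ behave as follows.

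- A term of level less than $i$ tends to zero. Its two arguments differ by $O(\zeta)$, and its metric is bounded by a multiple of the Euclidean metric.
- The term of level $i$ whose prefix $P$ is that of $x$ tends to $d_{L_i}(f_ix,f_iy)$.
- Every other term of level $i$ tends to zero. Its arguments go to infinity at bounded Euclidean distance from each other.
- The terms of level greater than $i$ total at most $2nKR_i2^{-s}\le\varepsilon\,d(x,y)$.

So $f$ is $(1+4\varepsilon)$-Lipschitz for small $\zeta$. If $d(x,y)\in(R_i/2,R_i]$, then $i$ is the first separating index, because $R_i\le\varepsilon R_j/n$ for $j<i$. In that case the image distance is at least $(1-8\varepsilon)d(x,y)$.

**Step 3: combining the groups.** We now have at most $s$ projective targets. The maximum of their distances is $(1\pm O(\varepsilon))d$. By Theorem 3.3, replace each by a simple manifold $(\Omega_i,g_i)$ of dimension $O(k^2)$, with negligible error. Identify each $\Omega_i$ with a Euclidean ball, and extend $g_i$ slightly beyond it.

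For a large integer $j$, the norm
$$\Psi(a)=\Big(\Big(\sum_ia_i^{2j}\Big)^{1/j}+\frac\varepsilon s\sum_ia_i^2\Big)^{1/2}$$
lies between $\|a\|_\infty$ and $(1+\varepsilon)\|a\|_\infty$. The formula $L(v)=\Psi((|v_i|_{g_i})_i)$ defines a Finsler metric near the convex body $\prod_i\Omega_i$.

A tuple of constant-speed geodesics solves the Euler–Lagrange equation of $L^2$. So $L$ has the same geodesics as the Riemannian product, and has no conjugate points in $\prod_i\Omega_i$.

The length of any path is at least $\Psi$ of the lengths of its components. The norm $\Psi$ is strictly convex and strictly increasing in each $|a_i|$. Hence the unique shortest path is the tuple of shortest geodesics, and its length is $\Psi$ of the component distances.

Thus $X$ embeds in this product with distortion $1+O(\varepsilon)$, and Theorem 3.3 applies once more. The resulting simple manifold has dimension $O(s^2k^4)=\Lambda^{O(1)}$. □

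*Proof of Corollary 2.4.* Construct the simple target with $\varepsilon/2$ in place of $\varepsilon$, and identify it with the unit ball. Networks with one hidden $\tanh$ layer are dense in $C^3$ on the ball (Hornik, 1991). Use one to approximate the matrix logarithm of the metric. Simplicity is an open condition in $C^3$, and distances depend continuously on the metric. □

### A.6 PROOF OF PROP 2.3

Suppose that $d(x,y)\le d_g(fx,fy)\le D\,d(x,y)$. Triangulate the boundary of $[0,\ell]^{N+1}$ with lattice vertices, so that each simplex lies in a unit cube. Order the vertices.

Extend $f$ inductively over each simplex by taking the geodesic cone from the image of its first vertex over the image of the opposite face. The global logarithm makes this extension continuous, and the ordering makes it consistent on common faces. By induction, the image of a $j$-simplex lies within $jD$ of the image of its first vertex.

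The Borsuk–Ulam theorem gives two antipodal boundary points with the same image in $\mathbb R^N$. They lie in simplices contained in opposite facets of the cube. The first vertices of these simplices are at distance $\ell$, and their images are at distance at most $2ND$. Hence $D\ge\ell/(2N)$. □
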